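# Sensitivity analysis in linear optimization: How many support sets does simultaneous perturbation need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the right hand side and the objective of a linear optimization problem move with one common parameter, each invariant support set interval is the intersection of the two intervals obtained by moving them separately. We ask whether the *number* of support sets needed is also controlled by the separate perturbations. Suppose that moving the right hand side gives at most $p$ break points for every fixed value of the objective parameter, and that moving the objective gives at most $q$ for every fixed value of the right hand side parameter. For $1\le p\le q$, we prove that the worst case number of support sets under simultaneous perturbation is $(\Theta(q/p))^{\lceil p/2\rceil}$. The problems giving the lower bound have only logarithmically many variables. In particular, with $O(k)$ variables, simultaneous perturbation can need $2^k$ support sets although every separate perturbation needs $O(k)$. On problems with linearly many separate break points, it remains NP-hard to decide whether a given variable ever becomes positive under simultaneous perturbation. For each separate perturbation this can be decided in polynomial time.

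**Keywords:** Parametric Optimization, Sensitivity Analysis, Linear Optimization, Simultaneous Perturbation, Support Set Invariancy.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$, $b,\triangle b\in\mathbb R^m$ and $c,\triangle c\in\mathbb R^n$. For real parameters $u$ and $v$, we study the Linear Optimization (LO) problem

$$LP(u,v)\qquad \min\{(c+v\triangle c)^Tx:\ Ax=b+u\triangle b,\ x\ge0\}$$

together with its dual

$$LD(u,v)\qquad \max\{(b+u\triangle b)^Ty:\ A^Ty+s=c+v\triangle c,\ s\ge0\}.$$

Both are assumed feasible on a square $W=[\alpha,\beta]^2$, where $\alpha<\beta$. Their common optimal value $\phi(u,v)$ is continuous on $W$. It is convex and piecewise linear in $u$, and concave and piecewise linear in $v$. A *break point* of $\phi(\cdot,v)$ or $\phi(u,\cdot)$ is a point of $(\alpha,\beta)$ where the slope changes.

Write $\sigma(x)=\{i:x_i>0\}$ for the support set of $x\ge 0$. By the Goldman–Tucker theorem, each $(u,v)\in W$ has optimal solutions for which $\mathcal B=\sigma(x)$ and $\mathcal N=\sigma(s)$ partition the index set. This *optimal partition* is unique [16].

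A horizontal line in $W$ describes a perturbation of the right hand side (RHS) alone, and a vertical line describes a perturbation of the objective alone. We call these perturbations *separate*. The diagonal $u=v=\epsilon$ describes *simultaneous* perturbation. On any of these lines, the parameter values that admit an optimal solution with a given support set form an *Invariant Support Set (ISS) interval*. Ghaffari Hadigheh and Terlaky [10, Theorem 2.12] proved that the ISS interval of an optimal solution under simultaneous perturbation is the intersection of its two separate ISS intervals.

That theorem tells a manager how long the present set of production lines can be kept. A manager who must follow the parameter through its whole range also needs to know how often the set will change. We therefore compare three numbers:

- $p$, the maximum over $v\in[\alpha,\beta]$ of the number of break points of $\phi(\cdot,v)$;
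- $q$, the maximum over $u\in[\alpha,\beta]$ of the number of break points of $\phi(u,\cdot)$;
- $N$, the least number of ISS intervals of $LP(\epsilon,\epsilon)$ that cover all but finitely many points of $[\alpha,\beta]$.

In the same sense, $p+1$ support sets suffice on each horizontal line, and $q+1$ on each vertical line. *How large can $N$ be in terms of $p$ and $q$?*

Greenberg [11] and Ghaffari Hadigheh, Romanko and Terlaky [9] described the piecewise quadratic function $\phi(\epsilon,\epsilon)$ and the intervals on which the optimal partition is constant. The corresponding regions in the $(u,v)$-plane are rectangles [8]; see [12] for more parameters. Murty [15] showed that a separate perturbation can have exponentially many break points. Disser and Skutella [7] showed that it is NP-hard to decide whether a parametric LO problem ever uses a given variable. In both constructions a separate perturbation is already complicated. When it has only polynomially many break points, Adler and Monteiro [1] analyze it in polynomial time. The recent bounds of Michini and Wang [14] concern parameters in the objective only or, by duality, in the RHS only.

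Two geometric results are also related. Every tiling of a rectangle by $M$ rectangles has an axis-parallel line meeting $\Omega(\log M)$ of them; see de Berg and van Kreveld [4] and Tóth [18]. Together with [8], this gives $N\le 2^{O(p+q)}$. Chazelle, Edelsbrunner and Guibas [6] constructed three-dimensional polytopes with many vertices and only small shadows, which is the closest analogue of our examples. We know of no earlier work that compares $N$ with $p$ and $q$.

We obtain the following results.

- **Order of growth.** For $1\le p\le q$ and $k=\lceil p/2\rceil$, the largest possible $N$ lies between $(q/(20p))^k$ and $(66q/p)^k$. Thus it is linear in $q$ for $p=1,2$, quadratic for $p=3,4$, and so on.
- **Small problems.** For all $k,\ell\ge1$, there is a problem with $O(k\ell)$ variables, $p\le 2k-1$, $q\le10k2^\ell$ and $N\ge2^{k\ell}$. Since $N\le2^n$, the number of variables is optimal up to a constant factor.
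- **Complexity.** Even when $p,q=O(n)$, it is NP-hard to decide whether a given variable is ever positive in an optimal solution of $LP(\epsilon,\epsilon)$.

Section 2 proves the upper bound, gives the construction, and derives the hardness result from it. Section 3 contains examples, and Section 4 concludes.

## 2 Simultaneous versus Separate Perturbation

We use one standard fact of parametric LO [1, 16]: *on an open horizontal or vertical segment in $W$, the optimal partition is constant if and only if $\phi$ is affine.*

A function is *biaffine* if it is affine in each of its two arguments. Given a tiling of $W$ by axis-parallel rectangles, we call a horizontal or vertical line *regular* if it contains no side of a tile. The first lemma records the rectangle structure of [8] in the form that we need.

**Lemma 2.1** *The square $W$ is tiled by finitely many axis-parallel rectangles, called cells, with the following properties.*

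1. *The function $\phi$ is biaffine on each cell. The optimal partition is constant in the interior of each cell.*
2. *An interior point of $W$ is interior to a cell if and only if $\phi$ is biaffine near it. In particular, $\phi$ determines the cells.*
3. *The break points on a regular line are exactly the points where it passes from one cell to another.*

**Proof:** For a partition $\pi=(\mathcal B,\mathcal N)$, let $I_\pi$ be the set of $u$ that admit a primal feasible solution with support $\mathcal B$. Let $J_\pi$ be the set of $v$ that admit a dual feasible solution whose slack has support $\mathcal N$. By complementarity, $\pi$ is the optimal partition exactly on $I_\pi\times J_\pi$.

Each factor is an affine preimage of a relatively open convex cone. Hence it is empty, a point, or an open interval. Take as cells the closures of those sets $(I_\pi\times J_\pi)\cap\operatorname{int}W$ that are open and nonempty. They tile $W$, and different cells have different partitions.

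On $I_\pi\times J_\pi$, the feasible solutions $x(u)$ and $y(v)$ just described give

$$\phi(u,v)=(c+v\triangle c)^Tx(u)=(b+u\triangle b)^Ty(v).\tag{1}$$

With continuity, this proves statement 1. Statements 2 and 3 follow from statement 1 and the fact quoted above. □

The number $N$ can be read from this tiling.

**Corollary 2.2** *The number $N$ equals the number of cells whose interior meets the diagonal.*

**Proof:** The support set $\mathcal B$ of a cell serves throughout its interior. Conversely, suppose that one support set $P$ serves on an open interval $E$ of the diagonal. All dual optimal slacks along $E$ vanish on $P$. Hence a primal solution at $u\in E$ with support $P$ is complementary to a dual optimal solution at any $v\in E$. Thus (1) holds on $E\times E$, and this square lies in one cell. □

### 2.1 The Upper Bound

The *left depth* of a cell $C$ is the least $d$ for which there are cells $C_1,\dots,C_d=C$ such that $C_1$ touches the left side of $W$ and the right side of each $C_j$ shares a segment with the left side of $C_{j+1}$. The *right depth* is defined symmetrically. The next lemma counts the cells of small depth. Its ordering argument resembles the one used in register allocation [17].

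**Lemma 2.3** *If every regular vertical line meets at most $t$ cells, then at most $\binom{t+k}{k}-1$ cells have left depth at most $k$. The same holds for right depth.*

**Proof:** For each cell of left depth $d\in\{2,\dots,k\}$, choose a left neighbor of depth $d-1$ as its parent. This gives a forest with at most $k$ levels. All its roots begin at the same abscissa, and each child begins at the abscissa where its parent ends.

We prove the bound by induction on $k$ for every such forest in which each regular vertical line meets at most $t$ members. The case $k=0$ is trivial.

The projections of the trees on the $u$-axis are intervals with a common left end, so there are at most $t$ trees. Order them by decreasing length of projection. A regular vertical line that meets the $i$-th tree also meets all the earlier trees. It therefore meets at most $t-i+1$ cells of the $i$-th tree. By induction, applied after deleting the root, that tree has at most $\binom{t-i+k}{k-1}$ cells. Finally,

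$$\sum_{i=1}^t\binom{t-i+k}{k-1}=\binom{t+k}{k}-1.\qquad\square$$

This lemma settles the case of odd $p$. For even $p$ we also use the function $\phi$, since the bound below is false for arbitrary tilings (see Example 2).

**Theorem 2.4** *Suppose that every RHS perturbation in $W$ has at most $p$ break points, where $p\ge1$, and that every objective perturbation has at most $q$. Put $k=\lceil p/2\rceil$. Then the number of cells, and hence $N$, is less than*

$$4\binom{q+k+1}{k}.$$

**Proof:** Call a cell *shallow* if its left or right depth is at most $k$, and *deep* otherwise. By Lemmas 2.1 and 2.3, there are fewer than $2\binom{q+k+1}{k}$ shallow cells. We show that the deep cells are no more numerous.

A regular horizontal line meets at most $2k+1$ cells. If it meets a deep cell, then it meets exactly $2k+1$ cells, the deep cell is the middle one, and all the others are shallow. In particular, different deep cells have their top sides at different heights.

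Let $C$ be a deep cell whose top side has height $v_0<\beta$. We claim that some shallow cell has its bottom side at height $v_0$.

Suppose not. Then exactly one cell $C'$ has its bottom side at that height, and $C'$ is deep. The other $2k$ cells on a line just above $v_0$ continue below $v_0$. Together with $C$, they are all the cells on a line just below $v_0$. Consequently, $C$ and $C'$ have the same projection $[u_1,u_2]$ on the $u$-axis. Since $k\ge1$, each point $(u_j,v_0)$ lies in the relative interior of a vertical side of a continuing cell.

It follows that $\phi(u_1,\cdot)$ and $\phi(u_2,\cdot)$ are affine near $v_0$. On $C\cup C'$, the function $\phi$ interpolates linearly between them. Hence $\phi(u,\cdot)$ is affine near $v_0$ for every $u\in(u_1,u_2)$. This contradicts statement 3 of Lemma 2.1 and proves the claim.

The claim assigns different shallow cells to the deep cells that do not reach the top of $W$. At most one deep cell reaches the top. To that cell we assign the lower left corner cell, which is shallow and has not been used. □

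### 2.2 A Matching Construction

We build $\phi$ recursively. Each step first makes an $r\times r$ array of reflected copies of the current function. It then takes a convex hull that erases the copies off the diagonal. The step multiplies the count on the diagonal by $r$, while it adds at most $2$ to $p$ and at most $10r$ to $q$.

To track the size of the problems, we write them as games. A *representation* of a function $f$ on a rectangle $I\times J$ consists of polytopes $X,Y$, affine surjections $\xi:X\to I$ and $\zeta:Y\to J$, and a biaffine function $K$, such that

$$f(u,v)=\min_{x\in X,\ \xi(x)=u}\ \ \max_{y\in Y,\ \zeta(y)=v}K(x,y).\tag{2}$$

Its *size* is the total number of inequalities describing $X$ and $Y$. Equations are not counted. A minimizer in (2) is called *optimal at $(u,v)$*.

**Lemma 2.5** *A function with a representation of size $M$ is the optimal value function of a problem $LP(u,v)$ with at most $3M$ variables. The optimal solutions of this problem project onto the minimizers in (2). For rational data, the conversion takes polynomial time.*

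**Proof:** Use the slacks of the inequalities as coordinates. Then $X\subset\mathbb R_+^{n_1}$ and $Y\subset\mathbb R_+^{n_2}$, with $n_1+n_2=M$, are defined by at most $n_1$ and $n_2$ equations. Neither system is homogeneous, because each polytope is bounded and has more than one point. Constants can therefore be written as linear functions on $X$ and on $Y$, and we may assume that $K(x,y)=x^TQy$.

Append the equations $\xi(x)=u$ and $\zeta(y)=v$. The two systems become $Ex=e+u\triangle e$ and $Dy=d+v\triangle d$. Dualizing the inner maximum gives

$$f(u,v)=\min\{(d+v\triangle d)^T\mu:\ Ex=e+u\triangle e,\ D^T\mu\ge Q^Tx,\ x\ge0\}.$$

Splitting $\mu$ and adding slacks gives a standard form with at most $n_1+3n_2+2\le3M$ variables. □

We also need the usual lifting for convex hulls [2]. For a polytope $Z$, put

$$\widehat Z=\{(\theta_-,\theta_0,\theta_+,\bar z):\ \theta_-,\theta_0,\theta_+\ge0,\ \ \theta_-+\theta_0+\theta_+=1,\ \ \bar z\in\theta_0Z\}.$$

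The last condition is expressed by multiplying the constant terms in the description of $Z$ by $\theta_0$. Thus $\widehat Z$ needs three more inequalities than $Z$. An affine function $g$ on $Z$ gives the affine function $\widehat g=\theta_0\,g(\bar z/\theta_0)$ on $\widehat Z$, with value zero when $\theta_0=0$.

Fix an integer $\ell\ge1$, and set

$$r=2^\ell,\qquad U=100r^2.$$

Let $h$ and $\tau$ be the continuous piecewise linear functions on $\mathbb R$ with break points $0,1,\dots,r$ and values

$$h(i)=i^2,\qquad \tau(i)=i\bmod 2\qquad(i=0,\dots,r).$$

Outside $[0,r]$ we put $\tau=0$, and we give $h$ slope $-1$ on the left and slope $2r+1$ on the right. Define

$$\gamma(w)=(w,\tau(w),h(w)),\qquad S=\operatorname{conv}\gamma([0,r]),\qquad S'=\operatorname{conv}\gamma([-U,U]).$$

These polytopes have short descriptions, by the reflection technique of Ben-Tal and Nemirovski [3] and Kaibel and Pashkovich [13]. The technique was applied to the points $(i,i^2)$ in [5].

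**Lemma 2.6** *The polytopes $S$ and $S'$ are affine images of polytopes described by $2\ell+2$ and $2\ell+5$ inequalities, respectively. Every point $z$ of either polytope satisfies*

$$|z_2-\tau(z_1)|\le z_3-h(z_1).\tag{3}$$

**Proof:** Let $S_j=\operatorname{conv}\{\gamma(0),\dots,\gamma(2^j)\}$. The segment $S_0$ needs two inequalities. For $a=2^j<r$ we have

$$S_{j+1}=\{z+\lambda(2,0,4a):\ z\in S_j,\ 0\le\lambda\le a-z_1\}.$$

Indeed, the right side is convex. It is also the union of the segments from $z\in S_j$ to $z+(a-z_1)(2,0,4a)$, and this affine map sends $\gamma(i)$ to $\gamma(2a-i)$. Each step adds two inequalities, and $S=S_\ell$. The polytope $S'$ is the convex hull of $S$ and the two points $\gamma(\pm U)$, so it is an affine image of $\widehat S$.

At each break point, the slope of $h$ increases by $2$ and the slope of $\tau$ changes by at most $2$. Hence $h\pm\tau$ are convex. Jensen's inequality gives $z_3\pm z_2\ge h(z_1)\pm\tau(z_1)$, which is (3). □

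Call a function $f$ on $[0,1]^2$ *admissible* if it has a representation and satisfies the following conditions:

- **(a)** $f(0,v)=f(1,v)=0$ for all $v$;
- **(b)** $f$ is $\frac1{10}$-Lipschitz in each variable;
- **(c)** each of the strips $[0,1]\times[0,\frac13]$ and $[0,1]\times[\frac23,1]$ can be split by one vertical segment into two rectangles on which $f$ is biaffine.

We write $p(f)$ and $q(f)$ for its two break point numbers. We write $\nu(f)$ for the number of its cells whose interior meets $\{(t,t):\frac13<t<\frac23\}$.

The array of copies of $f$ is the function

$$F(u,v)=f(\tau(u),\tau(v))+h(u)-h(v)-2uv-\frac U2\tag{4}$$

on $[0,r]\times[-U,U]$. The next lemma shows that it has a small representation.

**Lemma 2.7** *Let $f$ be admissible with a representation (2) of size $M$. Then $F$ has a representation of size at most $M+4\ell+7$, in which the minimizer chooses from*

$$X'=\{(x,z)\in X\times S:\ \xi(x)=z_2\}.$$

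*If $(x,z)$ is optimal at $(u,v)$, then $z=\gamma(u)$ and $x$ is optimal for $f$ at $(\tau(u),\tau(v))$.*

**Proof:** We suppress the auxiliary variables of Lemma 2.6. Put $Y'=\{(y,z')\in Y\times S':\zeta(y)=z_2'\}$, $\xi'=z_1$, $\zeta'=z_1'$, and

$$K'=K(x,y)+z_3-z_3'-2z_1z_1'-\frac U2.$$

Let the minimizer choose $(x,z)$ with $z_1=u$. The maximizer may answer with $z'=\gamma(v)$ and a best $y$ subject to $\zeta(y)=\tau(v)$. By (2), (b) and (3), the payoff is at least

$$f(z_2,\tau(v))+z_3-h(v)-2uv-\frac U2\ \ge\ F(u,v)+\frac9{10}\,(z_3-h(u))\ \ge\ F(u,v).\tag{5}$$

Symmetrically, against any choice of the maximizer, the answer $z=\gamma(u)$ with a best $x$ gives a payoff of at most $F(u,v)$. By the minimax theorem, the value of the game is $F(u,v)$.

For an optimal $(x,z)$, all the lower estimates above are tight. This forces $z_3=h(u)$, hence $z=\gamma(u)$ by (3), and it forces $x$ to be optimal for $f$. □

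Now let $G(\cdot,v)$ be the largest convex function on $[-U,U]$ that is at most $F(\cdot,v)$ on $[0,r]$ and at most zero at $\pm U$. Explicitly,

$$G(u,v)=\min\{\theta_0F(w,v):\ w\in[0,r],\ \ \theta_0w+(\theta_+-\theta_-)U=u\},\tag{6}$$

where $(\theta_-,\theta_0,\theta_+)$ ranges over probability vectors. To represent $G$, replace $X'$ by $\widehat{X'}$, replace $\xi'$ by $\widehat{\xi'}+(\theta_+-\theta_-)U$, and apply the hat operation to $K'$ in its first argument. This adds three inequalities. We return to the unit square by setting

$$f^+(u,v)=\frac1{100rU}\,G\big(U(2u-1),\,U(2v-1)\big).\tag{7}$$

The following proposition is the main step.

**Proposition 2.8** *If $f$ is admissible with a representation of size $M$, then $f^+$ is admissible with a representation of size at most $M+4\ell+10$. Moreover,*

$$p(f^+)\le p(f)+2,\qquad q(f^+)\le q(f)+10r,\qquad \nu(f^+)\ge r\,\nu(f).$$

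**Proof:** The size bound has just been shown. We first describe $G$, and then check the other assertions.

*Heights outside $(0,r)$.* If $v\le0$, then $F(0,v)=v-U/2$. All slopes of $F(\cdot,v)$ are at least $\frac9{10}+2|v|$, which exceeds $|F(0,v)|/U$. So the graph of $G(\cdot,v)$ consists of the two segments joining $(0,F(0,v))$ to $(\pm U,0)$.

If $v=r+t$ with $t\ge0$, then $F(r,v)=-U/2-2r^2-(4r+1)t$. All slopes of $F(\cdot,v)$ are at most $-\frac9{10}-2t$, which is less than $F(r,v)/(U+r)$. So the graph consists of the two segments joining $(r,F(r,v))$ to $(\pm U,0)$.

In both ranges, $G(u,\cdot)$ is affine.

*Heights in $[0,r]$.* For $w,v\in[0,r]$, formula (4) gives

$$\left|\frac{F(w,v)}{U\pm w}+\frac12\right|\le\frac{4r^2}{99r^2}<\frac1{15}.\tag{8}$$

Draw the lines through $(-U,0)$ and through $(U,0)$ that support $F(\cdot,v)$ from below. Let $w_-$ and $w_+$ be points of contact. By (8), the two slopes lie in $(-\frac{17}{30},-\frac{13}{30})$ and $(\frac{13}{30},\frac{17}{30})$, respectively, so $w_-\le w_+$. The function $G(\cdot,v)$ equals $F(\cdot,v)$ on $[w_-,w_+]$ and follows the two lines outside this interval.

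Write $v=i+t$ with $i\in\{0,\dots,r-1\}$ and $t\in[0,1]$. On $(j,j+1)$, the slopes of $F(\cdot,v)$ are within $\frac1{10}$ of

$$2(j-i)+1-2t.$$

They are at most $-\frac9{10}$ for $j<i$ and at least $\frac9{10}$ for $j>i$. For $j=i$, they are at least $-\frac{13}{30}$ when $t\le\frac23$, and at most $\frac{13}{30}$ when $t\ge\frac13$. Comparing with the slopes of the supporting lines, we obtain

$$i\le w_-\le w_+\le i+1,\qquad w_-=i\ \text{ if }t\le\tfrac23,\qquad w_+=i+1\ \text{ if }t\ge\tfrac13.\tag{9}$$

*Admissibility.* Condition (a) holds because $G(\pm U,v)=0$. The change of scale in (7) sends $[0,r]$ into $(\frac13,\frac23)$, so (c) follows from the description for heights outside $(0,r)$.

The slopes of $G(\cdot,v)$ found above have absolute value at most $5r$. Each $F(w,\cdot)$ is $5r$-Lipschitz, and by (6) so is $G(u,\cdot)$. The factor in (7) now gives (b).

*Horizontal lines.* For $v\notin[0,r]$, the function $G(\cdot,v)$ has one break point. For $v\in[i,i+1]$, relation (9) shows that its break points are among $i$, $i+1$ and the break points of $F(\cdot,v)$ in $(i,i+1)$. There are at most $p(f)+2$ of these.

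*Vertical lines.* Fix $u$, and cut the $v$-axis at the $3r+1$ multiples of $\frac13$ in $[0,r]$. The two outer pieces contain no break point of $G(u,\cdot)$ in their interiors.

Consider the middle third of $[i,i+1]$. If $u\notin(i,i+1)$, then by (9) the function $G(u,\cdot)$ is a constant multiple of $F(i,\cdot)$ or of $F(i+1,\cdot)$. It is affine by (a). If $u\in(i,i+1)$, then $G(u,\cdot)=F(u,\cdot)$, which has at most $q(f)$ break points there. This second case occurs for at most one $i$.

Consider the lower third of $[i,i+1]$. By (c), there is a fixed $w^*\in(i,i+1)$ such that, at these heights, $F$ is biaffine over $[i,w^*]$ and over $[w^*,i+1]$. If $u\le i$, then $G(u,\cdot)$ is affine because $w_-=i$. On $[i,U]$, the graph of $G(\cdot,v)$ is the lower convex hull of four points. Their abscissae are $i,w^*,i+1,U$, and their ordinates are affine in $v$. For a given $u$, we need to compare at most four chords between these points. Hence $G(u,\cdot)$ is a minimum of at most four affine functions and has at most three break points. The upper third is symmetric, with $w_+=i+1$.

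Altogether there are at most $(3r+1)+q(f)+6r\le q(f)+10r$ break points.

*The diagonal.* By (9), we have $G=F$ on the open square $R_i=(i+\frac13,i+\frac23)^2$. There it differs from $f(\tau(u),\tau(v))$ by a biaffine function. The map $(\tau,\tau)$ takes $R_i$ onto $(\frac13,\frac23)^2$ by a translation or a half turn, and it preserves the diagonal. By Lemma 2.1, the diagonal of $R_i$ meets the interiors of $\nu(f)$ cells of $G$.

At the heights of $R_i$, the slope of $G(\cdot,v)$ jumps at $u=i+1$ from at most $\frac{13}{30}$ to more than $\frac{13}{30}$. None of these cells can therefore extend to the right of $u=i+1$. So the $r$ squares contribute different cells, and $\nu(f^+)\ge r\nu(f)$. □

Iterating the proposition gives the examples.

**Theorem 2.9** *For all integers $k,\ell\ge1$, there is a problem $LP(u,v)$ on $W=[0,1]^2$ with at most $k(12\ell+30)$ variables such that*

$$p\le2k-1,\qquad q\le10k\,2^\ell,\qquad N\ge2^{k\ell}.$$

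*Its data are rational and can be computed in time polynomial in $k$ and $\ell$.*

**Proof:** Start with

$$G_1(u,v)=-(1-|u|/U)(1+h(v))\qquad\text{on }[-U,U]^2.$$

To represent it, let $X$ be the triangle of probability vectors $(\theta_-,\theta_0,\theta_+)$, with $\xi=(\theta_+-\theta_-)U$. Take $Y=S'$, $\zeta=z_1'$ and $K=-\theta_0(1+z_3')$. The size is $2\ell+8$.

Let $f_1$ be obtained from $G_1$ by the scaling (7). The function $G_1$ vanishes for $u=\pm U$ and is $5r$-Lipschitz in each variable. Its cells are cut out by the lines $u=0$ and $v=0,1,\dots,r$. Thus $f_1$ is admissible, with $p(f_1)=1$, $q(f_1)=r+1$ and $\nu(f_1)\ge r$.

Put $f_{j+1}=f_j^+$. By Proposition 2.8, $f_k$ has a representation of size at most $k(4\ell+10)$, and

$$p(f_k)\le2k-1,\qquad q(f_k)\le10kr,\qquad \nu(f_k)\ge r^k.$$

All numbers in this representation have $O(k\ell)$ bits. Lemma 2.5 and Corollary 2.2 finish the proof. □

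Let $N^*(p,q)$ be the largest value of $N$ among all problems, of any size, whose two break point numbers are at most $p$ and $q$. Writing the dual in standard form replaces $\phi(u,v)$ by $-\phi(v,u)$. Hence $N^*(p,q)=N^*(q,p)$, and it is enough to treat $p\le q$.

**Corollary 2.10** *For $1\le p\le q$,*

$$\left(\frac{q}{20p}\right)^{\lceil p/2\rceil}\le N^*(p,q)\le\left(\frac{66q}{p}\right)^{\lceil p/2\rceil}.$$

*Moreover, $N^*(p,p)=2^{\Theta(p)}$.*

**Proof:** Let $k=\lceil p/2\rceil$, so that $p/2\le k\le p$ and $q+k+1\le3q$. Theorem 2.4 gives

$$N^*(p,q)\le4(3eq/k)^k\le(24eq/p)^k\le(66q/p)^k.$$

If $q<20k$, the lower bound is less than one and there is nothing to prove. Otherwise, take the largest $\ell\ge1$ with $10k2^\ell\le q$. Then $2^\ell>q/(20p)$, and Theorem 2.9 applies.

For the last assertion, the upper bound has just been proved. For $p\ge20$, Theorem 2.9 with $\ell=1$ and $k=\lfloor p/20\rfloor$ gives the lower bound. □

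**Remark 2.1** *The maxima in the definitions of $p$ and $q$ must run over all lines. By (a) and (c), $f_k(0,\cdot)$ has no break point and $f_k(\cdot,0)$ has at most one. Thus the break point counts of the two separate perturbations of the nominal problem $LP(0,0)$ give no bound on $N$.*

### 2.3 Deciding Whether a Variable Is Ever Used

For a separate perturbation with rational data, all break points and optimal partitions can be found in time polynomial in the input length and the number of break points [1, 16]. So, when $p,q=O(n)$, one can decide in polynomial time whether a given variable is positive in some optimal solution on a given rational horizontal or vertical line. The next theorem shows that the diagonal is different.

**Theorem 2.11** *Given rational data and an index $j$, it is NP-hard to decide whether $x_j>0$ in some optimal solution of $LP(\epsilon,\epsilon)$ for some $\epsilon\in[0,1]$. This holds even for problems with $p,q=O(n)$ on $W=[0,1]^2$.*

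**Proof:** We reduce from satisfiability. Let a formula in conjunctive normal form have variables indexed by $2,\dots,k$. Construct $f_k$ with $r=2$, and let $X_k$ be the minimizer's polytope in its representation.

We claim that there are nonnegative affine functions $g_{i,0},g_{i,1}$ on $X_k$, for $i=2,\dots,k$, with two properties.

1. If $x$ is optimal at any point of $[0,1]^2$, then $g_{i,0}(x)g_{i,1}(x)=0$ for every $i$.
2. For every $(a_2,\dots,a_k)\in\{0,1\}^{k-1}$, there is an $\epsilon\in(\frac13,\frac23)$ such that every $x$ optimal at $(\epsilon,\epsilon)$ has $g_{i,a_i}(x)>0$ for every $i$.

The claim is vacuous for $k=1$. Consider the step from $f=f_{k-1}$ to $f_k$. Here $S$ is the triangle with vertices $\gamma(0),\gamma(1),\gamma(2)$. On $X'$, keep the old functions, and let $g_{k,0}$ and $g_{k,1}$ be the barycentric coordinates of $z$ belonging to $\gamma(0)$ and $\gamma(2)$. At $z=\gamma(w)$, they equal $\max\{1-w,0\}$ and $\max\{w-1,0\}$. Then pass from each $g$ on $X'$ to $\widehat g$ on $X_k=\widehat{X'}$.

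Take a point of $X_k$ that is optimal for $G$ at $(u,v)$. If $\theta_0=0$, all the functions vanish. Otherwise, division by $\theta_0$ gives a point of $X'$ that is optimal for $F$ at some $(w,v)$. Property 1 then follows from Lemma 2.7 and induction.

For property 2, let $t$ be the parameter supplied by induction for $(a_2,\dots,a_{k-1})$. Put $w=t$ if $a_k=0$, and $w=2-t$ if $a_k=1$. Then $\tau(w)=t$.

Let $L$ be an affine function supporting $F(\cdot,w)$ at $w$. Its slope has absolute value at most $\frac{13}{30}$, so (8) gives $L(\pm U)<0$. Every feasible choice in (6) at the point $(w,w)$ has value at least

$$F(w,w)-\theta_-L(-U)-\theta_+L(U).$$

Thus every optimal choice has $\theta_0=1$. By Lemma 2.7, it has $z=\gamma(w)$, and its component $x$ is optimal for $f$ at $(t,t)$. After the change of scale (7), this proves property 2 and the claim.

Convert the representation into an LO problem by Lemma 2.5. Add a variable $x_0\ge0$ with zero cost. For every clause, add the constraint

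$$x_0\le\sum g_{i,a}(x),$$

where the sum runs over the pairs $(i,a)$ such that giving variable $i$ the value $a$ satisfies that clause. The choice $x_0=0$ is always feasible, so the optimal value function is still $f_k$. Hence $p\le2k-1$ and $q\le20k$. Also $n\ge k$, since $2^k\le N\le 2^n$.

If some optimal solution has $x_0>0$, then every clause contains a literal whose function is positive. By property 1 these literals are consistent, so the formula is satisfiable. Conversely, for a satisfying assignment, property 2 gives an $\epsilon$ at which all the clause sums are positive. Then $x_0$ can be positive at no cost. The reduction takes polynomial time. □

## 3 Illustrative Examples

The first example shows that the cells need not form a grid, and that the additive guess $N\le p+q+1$ fails even for $p=q=1$.

**Example 1:** On $W=[-2,2]^2$, consider

$$\min\{vx_1:\ x_1+x_2=2+u,\ \ x_1+x_3=1,\ \ x_2+x_4=3,\ \ x\ge0\}.$$

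Its optimal value is

$$\phi(u,v)=\begin{cases}v\min\{2+u,1\},&v\le0,\\ v\max\{u-1,0\},&v\ge0.\end{cases}$$

Thus $p=q=1$. The RHS break point is at $u=-1$ for $v<0$, and at $u=1$ for $v>0$. The diagonal meets both, so $N=4$:

| $\epsilon$ | $(-2,-1)$ | $(-1,0)$ | $(0,1)$ | $(1,2)$ |
|---|---|---|---|---|
| support set | $\{1,3,4\}$ | $\{1,2,4\}$ | $\{2,3,4\}$ | $\{1,2,3\}$ |

The second example shows that Theorem 2.4 does not follow from the rectangular shape of the cells alone.

**Example 2:** Cut a square into $r$ equal horizontal strips. In each strip, mark off the square that lies on the diagonal, and cut that square into $r$ horizontal slices. A regular horizontal line meets at most three tiles, and a regular vertical line meets at most $2r-1$. The diagonal meets the interiors of $r^2$ tiles.

An LO problem with these cells would have $p\le2$ and $q\le2r-2$. By Theorem 2.4, it would have fewer than $8r$ cells. So no such problem exists for $r\ge8$. Quadratic growth first becomes possible at $p=3$: for $r=2^\ell$, Theorem 2.9 with $k=2$ gives $q\le20r$ and $N\ge r^2$, using $O(\log r)$ variables.

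## 4 Conclusions

For one support set, simultaneous perturbation reduces to the two separate perturbations. Over a whole parameter range, the worst case number of support sets is $(\Theta(q/p))^{\lceil p/2\rceil}$, where $1\le p\le q$ bound the numbers of break points of all separate perturbations. It is polynomial in $q$ for fixed $p$, and exponential when $p=q$. These growth rates already occur with a logarithmic number of variables. Deciding whether a variable is ever used under simultaneous perturbation is NP-hard even when every separate perturbation can be analyzed in polynomial time.

We have not optimized the constants $1/20$ and $66$, and the exact exponential growth rate of $N^*(p,p)$ remains open. It would also be of interest to know whether the same separation occurs in transportation or network flow problems.
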